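\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Selfish Knapsack, One Item at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the selfish knapsack problem, in which agents may hide items they own or report items that do not exist. Feigenbaum and Johnson proved that the HALF-GREEDY mechanism has a correlated price of anarchy of $2$ when agents can only hide items, and that the bound survives fake items if no agent plays a malicious strategy. We give one short, self-contained proof of both statements. It follows a single item while the other agents switch from the truth to their actual reports, and observes that whoever evicts the item has maliciously reported a fake one. This replaces the reduction between the two models and its auxiliary equilibrium. The proof considers only deviations to the truth, so under the same restriction on reports it also covers coarse correlated equilibria. Separately, we note that a fractional variant of the mechanism is strategyproof in expectation and $2$-approximate when both kinds of manipulation are allowed.
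\end{abstract}

\section{Introduction}

The knapsack problem asks for a most valuable set of items that fits within a given capacity. In many applications the planner hears about the items only from their owners. A shared telescope, for instance, is scheduled from the requests of research groups, and each group cares about its own observations. A group may hold back one request to make room for another, or file a request that it does not need.

Feigenbaum and Johnson \cite{FJ15} formalized this setting and studied a mechanism they call HALF-GREEDY. It tosses a fair coin. On heads, it packs items by decreasing value-to-size ratio and stops at the first one that does not fit. On tails, it packs only the most valuable item. Both kinds of manipulation affect this mechanism:

\begin{example}\label{ex:intro}
Let the capacity be $1$. Agent $1$ owns item $a$, of size $\frac12$ and value $2$, and item $b$, of size $1$ and value $3$. Agent $2$ owns nothing.
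\begin{enumerate}
\item Under truthful reports, each item is packed with probability $\frac12$, and agent $1$ receives $\frac52$. If she hides $a$, she receives $3$.
\item If agent $2$ invents an item of size $1$ and value $10$, then $a$ and $b$ are never packed, whatever agent $1$ reports. Agent $2$ is indifferent, so this is an equilibrium with zero welfare.
\end{enumerate}
\end{example}

The second report is \emph{malicious}: withdrawing it could never hurt anyone, and would sometimes help someone. The main result of \cite{FJ15} (Theorems 1 and 2 there) says that this is the only obstacle. For any prior, however correlated, a Bayes-Nash equilibrium obtains at least half of the optimal expected welfare, provided that agents can only hide items or that no malicious strategy is played. The conference version \cite{FJ17} also states the bound for coarse correlated equilibria. Our comparison of proofs is with the arXiv version \cite{FJ15} only.

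The problem belongs to approximate mechanism design without money \cite{PT13}. For agents who can only hide items, Chen, Gravin and Lu \cite{CGL11} gave a randomized strategyproof mechanism with a constant ratio. Cembrano, Klimm and Knaack \cite{CKK24} reduced the ratio to $2$ and gave a deterministic mechanism with ratio $3$; see \cite{CKKM26} for other feasibility constraints. These papers design different mechanisms and do not allow fake items.

\vskip .1cm\noindent{\bf Contributions.} We give a simpler proof of the main result of \cite{FJ15}, for arbitrary ground sets and priors and with the original definition of malice. The original proof first treats agents who only hide items. It then shows that non-malicious fake items never change which true items are packed, and extends this to untruthful opponents. Finally, it strips the fake items from every strategy, verifies that the result is again an equilibrium with the same utilities, and applies the first case.

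We make two changes. First, the most valuable item is what the greedy rule packs when all sizes are set to $1$. One formula therefore describes both sides of the coin, and the required monotonicity can be read off from it. Second, and more importantly, we follow one item of one truthful agent and ask who evicts it. This treats both models at once, and needs neither a second equilibrium nor an equality between outcomes. Table~\ref{tbl:steps} compares the two proofs.

\begin{table}[t]
\centering
\caption{\small Steps in the Two Proofs}\label{tbl:steps}
\small
\begin{tabular}{l|l|l}
Step & In \cite{FJ15} & Here\\\hline
Monotonicity under deletion & Lemma 1, Corollaries 1, 2 & visible in formula \eqref{eq:greedy}\\
Fake items do not change the true items packed & Lemma 2, Corollary 4 & one witness, in Lemma \ref{lem:stays}\\
The stripped strategies form an equilibrium & proof of Theorem 2 & not needed\\
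Welfare bound in the two models & Theorems 1, 2 & Theorem \ref{thm:main}\\
Non-strategic factor of $2$ & cited & proved in Lemma \ref{lem:classic}
\end{tabular}
\end{table}

Several ingredients are not ours. The monotonicity property, the deviation to the truth, and the comparison of a report with its true part all come from \cite{FJ15}. Changing one agent at a time is a standard hybrid argument. Handling correlated priors through deviations that depend only on the deviator's type is the semi-smoothness method of Lucier and Paes Leme \cite{LP11}; see \cite[Section 4.4]{RST17}. Lemma~\ref{lem:classic} is the textbook analysis of the greedy algorithm.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:hg} contains the whole proof. Section~\ref{sec:hf}, on which that proof does not depend, applies the same monotonicity to a question left open in \cite{FJ15}. Section~\ref{sec:future} lists two further questions.

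\section{Model}\label{sec:model}

We use the model of \cite{FJ15}. The knapsack has capacity $1$, and the agents are $N=\{1,\ldots,n\}$. They have pairwise disjoint ground sets $G_1,\ldots,G_n$ of potential items. An item $a$ has size $s(a)\in(0,1]$ and value $v(a)>0$; both functions extend additively to finite sets. Ties are broken by a fixed total order on all items.

Agent $i$ owns a finite set $X_i\subseteq G_i$ and reports a finite set $R_i\subseteq G_i$. The items of $R_i\setminus X_i$ are \emph{fake}. The \emph{understating model} requires $R_i\subseteq X_i$, the \emph{overstating model} requires $R_i\supseteq X_i$, and the \emph{full model} allows any report. Since the ground sets are disjoint, we identify a profile such as ${\bf R}=(R_1,\ldots,R_n)$ with the union of its sets. We write $({\bf R}_{-i},Y)$ for ${\bf R}$ with $R_i$ replaced by $Y$.

A mechanism $f$ maps ${\bf R}$ to a possibly random subset of ${\bf R}$ of size at most $1$. The utility of agent $i$, written $u(X_i,f({\bf R}))$, is the expectation of $v(X_i\cap f({\bf R}))$ over the mechanism's coins. Welfare is the sum of the utilities, and $OPT(A)$ denotes a most valuable subset of $A$ of size at most $1$.

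\begin{definition}
A mechanism $f$ is \emph{strategyproof} (in expectation) if $u(X_i,f({\bf X}))\ge u(X_i,f({\bf X}_{-i},R_i))$ for all ${\bf X}$, all $i$ and all permitted reports $R_i$. It is \emph{$\alpha$-approximate} if truthful reports always give welfare at least $v(OPT({\bf X}))/\alpha$.
\end{definition}

In the Bayesian game, ${\bf X}$ is drawn from an arbitrary joint distribution. A strategy of agent $i$ maps $X_i$ to a random permitted report. A strategy profile is a \emph{Bayes-Nash equilibrium} (BNE) if no agent can raise her expected utility by changing only her own strategy. It is $\alpha$-approximate if its expected welfare is at least $\mathbb{E}[v(OPT({\bf X}))]/\alpha$. A mechanism has \emph{correlated price of anarchy} $\alpha$ if every BNE, under every prior, is $\alpha$-approximate.

\section{The HALF-GREEDY Mechanism}\label{sec:hg}

We begin by writing both branches of the mechanism in the same form. Given a positive size function $\sigma$, let $\succeq_\sigma$ rank the items by $v/\sigma$, larger ratios first, with ties broken by the fixed order. For a finite set of items $A$, put
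\begin{equation}\label{eq:greedy}
g_\sigma(A)=\bigl\{a\in A:\ \sigma(\{b\in A: b\succeq_\sigma a\})\le 1\bigr\}.
\end{equation}
For $\sigma=s$, this is the longest prefix of the greedy order that fits, which is the GREEDY mechanism $GR$ of \cite{FJ15}. When every item has $\sigma$-size $1$, it consists of the most valuable item of $A$ (if $A\neq\varnothing$), which is their MAXIMUM-VALUE mechanism $MV$.

\begin{definition}[\cite{FJ15}]
HALF-GREEDY, or $HG$, returns $GR({\bf R})$ or $MV({\bf R})$, each with probability $\frac12$.
\end{definition}

The total size in \eqref{eq:greedy} can only decrease when $A$ shrinks. Hence, in either branch,
\begin{equation}\label{eq:mono}
\text{a packed item stays packed when other items are deleted.}\tag{M}
\end{equation}

Example~\ref{ex:intro} shows that fake reports must be restricted. We use the original restriction.

\begin{definition}[\cite{FJ15}]\label{def:mal}
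Suppose agent $j$ owns $X_j$. Her report $R_j$ is \emph{malicious} if there is a report $R_j'$ with the following properties:
\begin{enumerate}
\item Whatever sets ${\bf Y}_{-j}$ the other agents own and truthfully report, replacing $R_j$ by $R_j'$ lowers no agent's utility under $HG$, including that of $j$.
\item For some ${\bf Y}_{-j}$, the replacement strictly raises some agent's utility.
\end{enumerate}
A strategy is malicious if, for some true set, it makes a malicious report with positive probability.
\end{definition}

Call a report \emph{benign} if it contains no fake item or is not malicious. The following lemma is the heart of the proof: benign reports cannot take anything away from a truthful agent.

\begin{lemma}\label{lem:stays}
Fix ${\bf X}$, ${\bf R}$ and $i\in N$, and suppose that $R_j$ is benign for every $j\ne i$. Then $X_i\cap g({\bf X})\subseteq g({\bf R}_{-i},X_i)$ for both $g\in\{GR,MV\}$.
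\end{lemma}

\begin{proof}
Take $a\in X_i\cap g({\bf X})$, and let the agents $j\neq i$ switch from $X_j$ to $R_j$ one at a time. Suppose that the switch of some agent $j$ evicts $a$, and let ${\bf Y}_{-j}$ be the other reports at that moment, so $Y_i=X_i$. Then $a\in g({\bf Y}_{-j},X_j)$, and so by \eqref{eq:mono},
\[
a\in g({\bf Y}_{-j},R_j\cap X_j),\qquad\text{whereas}\qquad a\notin g({\bf Y}_{-j},R_j).
\]
In particular, $R_j$ contains a fake item. It is also malicious, with $R_j'=R_j\cap X_j$. Indeed, this replacement deletes only items that nobody owns, so by \eqref{eq:mono} it never removes a true item from either branch. And when the others own and report ${\bf Y}_{-j}$, it gains agent $i$ at least $v(a)/2>0$. Thus $R_j$ is not benign, a contradiction.
\end{proof}

The only other ingredient is the classical bound, which we prove for completeness.

\begin{lemma}\label{lem:classic}
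For every finite set of items $A$, we have $v(OPT(A))\le v(GR(A))+v(MV(A))$.
\end{lemma}

\begin{proof}
If $s(A)\le1$, then $GR(A)=A$. Otherwise, let $o$ be the first item that GREEDY rejects, and put $P=GR(A)\cup\{o\}$, $S=OPT(A)$ and $\rho=v(o)/s(o)$. Items of $P$ have ratio at least $\rho$, the other items of $A$ have ratio at most $\rho$, and $s(S)\le1<s(P)$. Therefore
\[
v(S\setminus P)\le\rho\, s(S\setminus P)\le\rho\, s(P\setminus S)\le v(P\setminus S).
\]
So $v(S)\le v(P)=v(GR(A))+v(o)$, and $v(o)\le v(MV(A))$.
\end{proof}

The price of anarchy bound now follows.

\begin{theorem}\label{thm:main}
Under $HG$ and any prior, every BNE whose reports are almost surely benign is $2$-approximate. In particular:
\begin{enumerate}
\item In the understating model, $HG$ has a correlated price of anarchy of $2$.
\item In the full model, every BNE without malicious strategies is $2$-approximate.
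\end{enumerate}
\end{theorem}

\begin{proof}
Every agent $i$ may deviate to always reporting the truth. By the equilibrium condition and then Lemma~\ref{lem:stays},
\begin{equation}\label{eq:chain}
\mathbb{E}[u(X_i,HG({\bf R}))]\ \ge\ \mathbb{E}[u(X_i,HG({\bf R}_{-i},X_i))]\ \ge\ \mathbb{E}[u(X_i,HG({\bf X}))].
\end{equation}
Summed over $i$, the right side is $\frac12\mathbb{E}[v(GR({\bf X}))+v(MV({\bf X}))]$, which is at least $\frac12\mathbb{E}[v(OPT({\bf X}))]$ by Lemma~\ref{lem:classic}. In case 1 no report contains a fake item, and in case 2 almost surely no report is malicious, so both cases are covered.
\end{proof}

Only the first inequality of \eqref{eq:chain} uses the equilibrium assumption. The conclusion therefore holds for any joint distribution of ${\bf X}$ and ${\bf R}$ in which reports are almost surely benign and no agent gains by switching to the truth. This includes coarse correlated equilibria with benign reports. Moreover, \eqref{eq:chain} shows that in all these cases each agent expects at least what she would receive if everyone were truthful.

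The guarantee of \cite{FJ15} for the overstating model is also immediate.

\begin{corollary}
$HG$ is strategyproof and $2$-approximate in the overstating model.
\end{corollary}

\begin{proof}
Replacing $R_i\supseteq X_i$ by $X_i$ deletes only fake items, so by \eqref{eq:mono} agent $i$ loses nothing. Lemma~\ref{lem:classic} gives the ratio.
\end{proof}

\section{The HALF-FRACTIONAL Mechanism}\label{sec:hf}

Feigenbaum and Johnson \cite[Section 8]{FJ15} ask whether a strategyproof mechanism can have a constant ratio in the full model. A fractional form of \eqref{eq:greedy} provides one. The construction combines two known ideas. Dughmi and Ghosh \cite{DG10} scale down a truthful fractional solution and implement it as a lottery. The argument below that hiding is unprofitable appears in \cite[proof of Lemma 3.3]{CKK24}. We add only that fake items are unprofitable too.

For $a\in A$, let
\[
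x_a(A)=\min\left\{1,\ \max\left\{0,\ \frac{1-s(\{b\in A:b\succ_s a\})}{s(a)}\right\}\right\}.
\]
This is the fractional greedy solution. It equals $1$ on $GR(A)$, and $0$ on all other items except possibly the first rejected item $o$. As in \eqref{eq:mono}, deleting other items cannot decrease $x_a(A)$. We use Dantzig's theorem \cite{Dan57}: $x(A)$ maximizes $\sum_{a\in A}v(a)y_a$ over all $y\in[0,1]^A$ with $\sum_{a\in A}s(a)y_a\le1$. Call this maximum $LP(A)$. It is nondecreasing in $A$ and at least $v(OPT(A))$.

\begin{definition}
HALF-FRACTIONAL returns $GR({\bf R})$ with probability $\frac12$. If GREEDY rejects some item, and $o$ is the first one, it returns $\{o\}$ with probability $\frac12x_o({\bf R})$. With the remaining probability it returns $\varnothing$.
\end{definition}

\begin{theorem}
In the full model, HALF-FRACTIONAL is strategyproof in expectation and $2$-approximate.
\end{theorem}

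\begin{proof}
Each reported item $a$ is packed with probability $\frac12x_a({\bf R})$. Truthful reports thus give welfare $\frac12LP({\bf X})\ge\frac12v(OPT({\bf X}))$. Now let agent $i$ report $R_i$, and put $B=({\bf X}_{-i},R_i\cap X_i)$. Deleting her fake items cannot decrease the fractions of her true ones, so twice her utility is at most
\begin{align*}
\sum_{a\in R_i\cap X_i}v(a)x_a(B)&=LP(B)-\sum_{a\in{\bf X}_{-i}}v(a)x_a(B)\\
&\le LP({\bf X})-\sum_{a\in{\bf X}_{-i}}v(a)x_a({\bf X})=\sum_{a\in X_i}v(a)x_a({\bf X}),
\end{align*}
where the inequality uses $B\subseteq{\bf X}$. The last sum is twice her truthful utility.
\end{proof}

When the ground sets contain infinitely many items of every size and value, no randomized strategyproof mechanism has ratio below $2$, even in the overstating model \cite[Section 6]{FJ15}. For such ground sets, HALF-FRACTIONAL is therefore optimal in the full model.

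\section{Future Research}\label{sec:future}

Two questions suggest themselves. First, HALF-FRACTIONAL is strategyproof only in expectation. We do not know whether a lottery over deterministic strategyproof mechanisms can achieve a constant ratio in the full model, as one does in the understating model \cite{CKK24}. Second, Lemma~\ref{lem:stays} uses only property \eqref{eq:mono}, so it applies to any fixed finite lottery over selection rules with that property, with malice defined relative to that lottery. It would be interesting to know which other packing problems admit good approximations of this form.

\end{document}
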